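# Frames, Prices, and the Welfare Cost of Limited Consideration

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study a population in which each decision maker notices an item when its description (frame) is simple enough and its price low enough for her, regardless of the other items. She then chooses the best item she noticed, or a default. Preferences ignore frames and favor lower prices. Their joint distribution with the attention thresholds is otherwise unrestricted. The data are choice shares, with frames and prices varied item by item on finite grids. I characterize this model by explicit linear inequalities. I then show that the share of people who gain from any change of menu, frames, and prices is point identified, in closed form. When menus vary fully, admitting any other pattern of attention destroys this identification. With one choice from each of $N$ subjects, the best error rate for this share that holds uniformly in the number of items is $N^{-\kappa+o(1)}$, where $\kappa=\arcsin(1/3)/\pi$. Finally, suppose that prices are fixed and simpler frames may raise utility. The total violation of the inequalities then equals the smallest average number of preference reversals that explains the data.

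## 1. Introduction

When options are hard to understand, decision makers (DMs) overlook some of them. An analyst who sees only choice shares would like to know whether limited attention explains these shares, how many people it hurts, and by how much.

Aguiar, Boccardi, Kashaev, and Kim (2023, henceforth ABKK) address the first question. They vary menus and the complexity of descriptions, and they require preferences to be the same in every frame. They separate attention from preferences with three assumptions: attention is independent of preferences, it responds to menus through a known link function, and the default is dominated. Independence is especially costly for welfare analysis. It says that those who overlook an item like it just as much as those who notice it, which largely settles the question by assumption.

This paper drops all three assumptions. It uses instead variation of frames and prices item by item, together with one restriction on individuals: each DM has a threshold for each item, and she notices the item when its frame and price are within that threshold. Thresholds may be correlated across items and with preferences in any way. Income effects are unrestricted. There are four results.

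First, Theorem 1 gives explicit linear inequalities that are necessary and sufficient for this model. They provide a sharp test of the joint hypothesis that frames leave preferences alone and that attention follows thresholds.

Second, Theorem 2 shows that the share of DMs who gain from moving between any two choice problems is point identified, although nobody is observed twice. The formula uses at most three offers of each item. In particular, it traces out the distribution of willingness to pay for simple descriptions on the price grid. The theorem also has a converse. With full menu variation, identification fails once a single further pattern of attention is added to the model.

Third, Theorem 3 gives a meaning to violations of the inequalities. Suppose prices are fixed and simpler frames may raise utility. Then the violations add up to exactly the least average number of frame-induced preference reversals consistent with the data.

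Fourth, the welfare formula has exponentially many terms, but the sample it requires need not grow with the number of items. Theorem 4 constructs a randomized experiment with error $N^{-\kappa+o(1)}$ for any number of items, where $\kappa=\arcsin(1/3)/\pi\approx0.108$. No experiment, even an adaptive one, improves this exponent uniformly in the number of items.

The threshold restriction has content. It excludes spillovers, in which one item draws attention toward or away from another. The logit attention model of Brady and Rehbeck (2016), which ABKK do not reject, has spillovers across menus. The characterization and the welfare formula also hold for a single menu, where spillovers across menus play no role. Spillovers of frames and prices remain excluded.

The closest work on characterization is by Cheung and Masatlioglu (2024, 2025). They study a fixed menu in which each item is framed or unframed, without prices. They contrast attention and utility channels, and they characterize population models by Block–Marschak-type inequalities. I claim no novelty for Theorem 1 in their setting. Its contribution is the joint treatment of frames, prices, and menus, which is what the welfare question requires. The proof adapts Fiorini's (2004) network proof of the theorem of Falmagne (1978). Kashaev and Aguiar (2022) allow both dependence and spillovers, and they obtain partial identification from menu variation.

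On welfare, Bhattacharya (2015, 2018) identifies the distribution of the effects of price changes under unrestricted heterogeneity. He shows that the effects of changes in other characteristics are in general only set identified. Theorem 2 restores point identification for characteristics that act through attention thresholds. Allen (2024) shows that utility shifters alone leave the gain from an attention intervention unbounded. Bhattacharya and Martin (2026) study price changes under stable unobserved consideration, and they give bounds when consideration contracts.

Attention shifters appear in Goeree (2008). Agarwal and Somaini (2022) use such shifters to identify a threshold model with an additive utility shifter and rich support. Abaluck and Adams-Prassl (2021) rely on independence, and Goldin and Reck (2020) treat binary choice. The welfare formula below needs none of these restrictions. The use of analytic continuation in Theorem 4 follows work on population recovery (Moitra and Saks, 2013; Polyanskiy, Suresh, and Wu, 2017).

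**Outline.** Section 2 sets out the model, its characterization, and identification. Section 3 interprets and extends the test. Section 4 studies experimental design. Section 5 concludes. Proofs are collected in Appendix A.

## 2. Environment and Model

There is a finite set $X$ of $n$ items and a default $o\notin X$. Item $a$ has frames $x=1,\dots,K_a$, from easiest to hardest, and price levels $y=1,\dots,J_a$, from cheapest to most expensive. An *offer* of $a$ is a pair $(x,y)$ in
$$Z_a=\{1,\dots,K_a\}\times\{1,\dots,J_a\}.$$
Offers are ordered coordinatewise, and $\vee$ denotes the coordinatewise maximum.

Some items may be *removable*. For these, $W_a=Z_a\cup\{\bot\}$, where $\bot$ means absent and lies above every offer. For the others, $W_a=Z_a$. Let $\omega_a$ be the largest element of $W_a$. If all items are removable there is full menu variation, and if none is, the menu is fixed.

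A *problem* is a vector $z\in W=\prod_aW_a$. A stochastic choice rule $P$ assigns to each problem a distribution $p(\cdot,z)$ over $o$ and the items offered.

### 2.1. Threshold Rules

A *preference* $\succ$ is a strict linear order on $o$ and the priced items $(a,y)$ such that $(a,y)\succ(a,y+1)$. Frames do not enter it, and $o$ may be ranked anywhere.

An *attention map* $\Gamma$ assigns to each problem a subset of the items offered. A DM of type $(\succ,\Gamma)$ obtains $V(z)$, the best among $o$ and the priced items $(a,y_a)$ with $a\in\Gamma(z)$. A *population* is a distribution $\mu$ over types that does not depend on the problem. It generates $P$ if $p(\cdot,z)$ is the distribution of the alternative chosen in $z$.

**Definition 1** (Threshold rule). $\Gamma$ is a *threshold map* if there are $\tau_a\in Z_a\cup\{0\}$ such that
$$a\in\Gamma(z)\iff z_a\le\tau_a ,$$
where $\tau_a=0$ means that $a$ is never noticed. A *threshold population* uses only threshold maps. $P$ is a *threshold rule* if a threshold population generates it.

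The first coordinate of $\tau_a$ is the hardest description the DM will work through. The second is a price above which she ignores the item. If it equals $J_a$, her attention does not respond to price.

**Example 1.** With one frame and one price per item, a threshold map intersects the menu with a fixed set. Adding independence and a dominated default gives the elimination-by-aspects model tested by ABKK, which contains the model of Manzini and Mariotti (2014).

### 2.2. Characterization

Let $S_b=\{0\}\cup(Z_b\setminus\{\omega_b\})$. For a function $\varphi$ on $W_b$ and each element of $S_b$, define
$$D^b_0\varphi=\varphi(1,1),\qquad D^b_{(x,y)}\varphi=\varphi(x+1,y)+\varphi(x,y+1)-\varphi(x,y)-\varphi(x+1,y+1).$$
Arguments outside $Z_b$ are replaced by $\omega_b$. For $(x,y)\in Z_a$, define
$$\Delta^a_{(x,y)}\varphi=\varphi(x,y)-\varphi(x+1,y),$$
where the second term is zero if $x=K_a$. On a function of a whole problem, each operator acts on the coordinate in its superscript.

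**Definition 2** (Frame polynomials). For $s\in\prod_bS_b$, let
$$q_o(s)=\Big(\prod_bD^b_{s_b}\Big)p(o,\cdot).$$
For $a\in X$ and $s\in Z_a\times\prod_{b\ne a}S_b$, let
$$q_a(s)=\Big(\Delta^a_{s_a}\prod_{b\ne a}D^b_{s_b}\Big)p(a,\cdot).$$

**Theorem 1** (Characterization). *$P$ is a threshold rule if and only if all its frame polynomials are nonnegative. In that case the population can be chosen so that attention does not respond to prices and everyone notices every item shown in its easiest frame.*

With one frame, one price, and full menu variation, these are the Block–Marschak inequalities. In general, they require the *effect* of simplifying an item to respond to its rivals in the way that a choice probability does.

**Example 2.** Take a fixed menu $\{a,b\}$ with two frames per item and one price. Write problems as $(x_a,x_b)$. One of the inequalities is
$$p(a,(1,2))-p(a,(2,2))\ \ge\ p(a,(1,1))-p(a,(2,1)).$$
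Simplifying $a$ must help it at least as much when $b$ is hard as when $b$ is easy. The same people start noticing $a$ in both cases, and fewer of them see a better rival when $b$ is hard.

Now consider a logit model in which the default has weight $1$ and each item has weights $w(1)>w(2)$ in its two frames. Direct calculation shows that it violates this inequality exactly when
$$w_a(1)w_a(2)>(1+w_b(1))(1+w_b(2)).$$

### 2.3. Identification

For two problems $z$ and $z'$, let
$$G(z,z')=\mu\big(V(z')\succ V(z)\big)$$
be the share of DMs who gain from the move to $z'$. The share who lose is $G(z',z)$. Welfare is judged by what the DM ends up with, so the effort of reading descriptions is not counted.

Let $\iota_a=1$ if $a$ is offered in both problems and is strictly cheaper in $z'$, and let $\iota_a=0$ otherwise. Define
$$T^b\varphi=\varphi(z_b)+\varphi(z'_b)-\varphi(z_b\vee z'_b),\qquad U^a\varphi=\varphi(z_a)-\iota_a\,\varphi(z_a\vee z'_a).$$

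**Theorem 2** (Identification).

*(i) In every threshold population, for all problems $z$ and $z'$,*
$$1-G(z,z')=\Big(\prod_bT^b\Big)p(o,\cdot)+\sum_{a\in X}\Big(U^a\prod_{b\ne a}T^b\Big)p(a,\cdot).\tag{1}$$

*(ii) Suppose all items are removable, and let $\Gamma$ be any attention map that is not a threshold map. Then there are two populations, using only $\Gamma$ and threshold maps, that generate the same $P$ but have different values of $G(z,z')$ for some $z,z'$.*

Part (i) measures the cost of inattention in money. Let $z'$ show every item of $z$ in its easiest frame, with every price raised by an amount $m$ for which the new prices lie on the grid. Each DM's outcome weakly worsens as $m$ rises. Hence $G$, as a function of $m$, is the survival function of the surcharge that DMs would pay for simple descriptions. If the easiest frames are always noticed, this is the surcharge they would pay for full attention.

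With a single item and $m>0$, formula (1) says that $G$ is the effect of simplification on demand *at the higher price*. With several items, the formula must also rule out a better offer from each rival in either problem. The operators $T^b$ do this.

Part (ii) says that the threshold model cannot be enlarged by further attention maps without losing this result. To allow spillovers and keep point identification, one must restrict something else, as ABKK do with independence.

If independence is retained, item-level frames make the link function unnecessary. Let $p_\pi(a,A)$ be the probability that $a$ is best in $A$ under the preference distribution $\pi$. Let $q^B$ denote the frame polynomials computed with $B$ as a fixed menu, and let $\mathbf 1$ be the vector with every coordinate equal to $(1,1)$.

**Corollary 1.** *Suppose each item has two frames and one price, and the default is dominated. In each menu, let attention follow thresholds that are independent of preferences. Their distribution may vary arbitrarily with the menu, while $\pi$ does not. If $q^B_o(\mathbf 1)>0$ for all nonempty $B\subseteq A$, then*
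$$p_\pi(a,A)=\sum_{B:\,a\in B\subseteq A}(-1)^{|B|-1}\,\frac{q^B_a(\mathbf 1)}{q^B_o(\mathbf 1)}.$$

Here the consideration rule under hard frames can be any rule that gives positive probability to the empty set, including logit attention. To see this, give frame threshold $2$ to the items considered and frame threshold $1$ to the rest.

## 3. Frames and Testing

### 3.1. Attention or Persuasion

A natural rival hypothesis is that frames change how good an item seems. In this subsection there is one price per item, which I drop from the notation.

A *persuadable* DM has a strict linear order on $o$ and the framed items $(a,x)$, with $(a,x)\succ(a,x+1)$, and she picks the best one available. This extends the frame-dependent utility of Cheung and Masatlioglu (2025) to several frames. Threshold behavior is a special case, obtained by ranking unnoticed versions below $o$.

Her *list* is the top segment of her order that ends at $o$ or at the hardest version of a nonremovable item, whichever comes first. It consists of everything she chooses in some problem. A *reversal* is a pair $(a,x),(a,x+1)$ whose members are both on her list but are not adjacent. Making $a$ one step harder then moves it below a rival, although she would still choose it against weaker rivals.

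**Theorem 3** (Least persuasion). *Suppose there is one price per item and $P$ is generated by some population of persuadable DMs. Among all such populations that generate $P$, the smallest expected number of reversals is*
$$\sum_{a\in X}\sum_s\max\{-q_a(s),0\}.$$

Thus the size of a rejection has a behavioral unit: reversals per person.

### 3.2. Incomplete Designs

Suppose only some problems are observed. By Theorem 1, the data come from a threshold population if and only if the missing choice probabilities can be filled in so that all frame polynomials are nonnegative. This is a linear feasibility problem.

The experiment of ABKK has five removable items and three ordered frames, with all items in a problem shown in the same frame. The system then has $5\cdot3\cdot4^4+4^5=4864$ frame inequalities. It tests elimination by aspects with consideration nested across frames, and it needs neither independence nor a dominated default.

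One implication is easy to check. In the common frame $f$, the difference $p_f(a,\{a\})-p_f(a,\{a,b\})$ is the share of DMs who notice both items and rank $b\succ a\succ o$. It must weakly fall as the frame gets harder.

## 4. Experimental Design

An *experiment* draws $N$ subjects independently from the population, shows each of them one problem in $W$, and records her choice. The problem may be chosen at random and may depend on earlier observations.

For fixed $n$, sample frequencies in (1) estimate $G(z,z')$ at rate $N^{-1/2}$. However, the formula involves up to $3^n$ problems. The following design avoids this dependence on $n$.

Fix $t\in(1/2,1)$. Independently for each item $b$, draw a label $\ell_b\in\{1,2,3\}$ with probabilities $1-t$, $1-t$, and $2t-1$. Show $z_b$, $z'_b$, or $z_b\vee z'_b$ accordingly. Give the subject the score
$$Y=\begin{cases}1&\text{if she chooses }o,\\[1mm]\dfrac{\mathbb 1(\ell_a=1)}{1-t}-\iota_a\dfrac{\mathbb 1(\ell_a=3)}{2t-1}&\text{if she chooses }a\in X.\end{cases}$$
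In a threshold population, the mean score is a polynomial in $t$ whose value at $t=0$ is $1-G(z,z')$. The experiment estimates this polynomial at several feasible values of $t$ and extrapolates to zero.

**Theorem 4** (Optimal rate). *Let $\kappa=\arcsin(1/3)/\pi$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following properties.*

*(i) For any number of items, any grids, any $z,z'$, and any $N\ge1$, there are a nonadaptive experiment and an estimator $\hat G$ such that, in every threshold population,*
$$\mathbb E|\hat G-G(z,z')|\le C_\varepsilon N^{-\kappa+\varepsilon}.$$

*(ii) Let $N\ge C_\varepsilon$ and $n\ge C_\varepsilon(\log N)^3$. Let every item have two frames and two prices, with $z_a=(2,1)$ and $z'_a=(1,2)$. Then for every experiment and every estimator there is a threshold population in which*
$$\mathbb E|\hat G-G(z,z')|\ge N^{-\kappa-\varepsilon}.$$

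In the populations used for part (ii), attention does not respond to price and the easy frame is always noticed. The hard case is therefore the basic welfare question: how many people would pay a given surcharge for full attention?

## 5. Conclusion

When attention follows item-level thresholds, choice shares reveal how many people gain and lose from any change of menus, frames, and prices. Independence between attention and preferences is not needed, and the remaining assumptions have a complete and explicit test.

The results also give the limits of this approach. With full menu variation, no further attention map can be admitted without losing point identification. With many items, accuracy improves only polynomially in the number of subjects, with exponent $\arcsin(1/3)/\pi$ in the worst case. A better uniform exponent from one choice per subject must rest on further assumptions.

## Appendix A. Proofs

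### A.1. Proof of Theorem 1

*Step 1: bases.* On $W_b$, let $h_0=1$ and $h_s(w)=1-\mathbb 1(w\le s)$ for $s\in Z_b$. Direct calculation gives $D^b_sh_{s'}=\mathbb 1(s=s')$ for $s,s'\in S_b$. Since $|S_b|=|W_b|$, the functions $h_s$ with $s\in S_b$ form a basis, and the $D^b_s$ form its dual basis. Hence the products
$$H_s(z)=\prod_bh_{s_b}(z_b),\qquad s\in S=\prod_bS_b,$$
form a basis of the functions on $W$.

Likewise, the functions $\mathbb 1(x\le k,\ y=j)$ for $(k,j)\in Z_a$, set to zero at $\bot$, form a basis of the functions on $W_a$ that vanish at $\bot$. Their dual basis is $\Delta^a_{(k,j)}$.

*Step 2: a network.* The nodes are $S$ and a sink $*$, with $H_*=0$. The source is the zero vector, for which $H_0=1$. There is one arc for each frame polynomial.

- The arc $(o,s)$ has label $o$ and runs from $s$ to $*$.
- The arc $(a,s)$, with $s_a=(k,j)$, has label $a$. Its tail is $s$ with $s_a$ replaced by $(k,j-1)$, or by $0$ if $j=1$. Its head is $s$, or $*$ if $s_a=\omega_a$.

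The network is acyclic, and every arc lies on a path from $0$ to $*$. For an arc $e$, put $\chi_e=H_{\mathrm{tail}(e)}-H_{\mathrm{head}(e)}$. Then
$$\chi_{(o,s)}=H_s,\qquad\chi_{(a,s)}(z)=\mathbb 1(x_a\le k,\ y_a=j)\prod_{b\ne a}h_{s_b}(z_b).$$
Write $q(e)$ for the frame polynomial of $e$. By Step 1, every stochastic choice rule satisfies
$$p(a,\cdot)=\sum_{e\text{ labeled }a}q(e)\chi_e,\qquad a\in X\cup\{o\},\tag{2}$$
and these coefficients are unique.

Summing (2) over labels gives
$$H_0=1=\sum_{s\in S}\big(\mathrm{out}(s)-\mathrm{in}(s)\big)H_s,$$
where $\mathrm{out}(s)$ and $\mathrm{in}(s)$ are the sums of $q$ over the arcs leaving and entering $s$. The $H_s$ are linearly independent. Therefore $q$ is always a unit flow from $0$ to $*$, possibly with negative entries.

*Step 3: types and paths.* Fix a threshold type, and write $\tau_a=(k_a,c_a)$ when $\tau_a\neq0$. Read her preference from the top, skipping each $(a,j)$ with $\tau_a=0$ or $j>c_a$. At $(a,j)$, take the arc that moves coordinate $a$ to $(k_a,j)$. At $o$, take the arc labeled $o$. Stop on reaching $*$. Since $(a,j-1)\succ(a,j)$, this is a path.

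Consider the arc $e$ taken at an entry $v$. At its tail, $H(z)$ indicates that neither the default nor any offer she notices in $z$ is better than $v$. At its head, $H(z)$ indicates that none is at least as good as $v$. Thus $\chi_e(z)=\mathbb 1(V(z)=v)$.

Conversely, every path from $0$ to $*$ arises in this way. All its arcs labeled $a$ have the same frame coordinate $k_a$. Set $\tau_a=(k_a,J_a)$, taking $k_a=K_a$ if there is no such arc. Rank the entries of the path in their order of appearance. Put everything else below them, in any order that favors lower prices. This type ignores prices in forming attention and notices every item shown in frame $1$.

*Step 4: conclusion.* In a threshold population, Step 3 and uniqueness in (2) show that $q(e)$ is the probability that a DM's path uses $e$. Hence $q\ge0$. Conversely, a nonnegative unit flow in an acyclic network is a convex combination of paths from source to sink. By (2), the corresponding mixture of types generates $P$. ∎

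### A.2. Proof of Theorem 2

*(i)* Both sides of (1) are affine in $\mu$, so fix one type. Let $v$ be $o$ or a priced item. Say that an offer $w_b=(x,y)$ *beats* $v$ if $w_b\le\tau_b$ and $(b,y)\succ v$. The symbol $\bot$ beats nothing. Since lower prices are better,
$$z_b\vee z'_b\text{ beats }v\iff z_b\text{ and }z'_b\text{ both beat }v.\tag{3}$$
So $T^b$ turns the indicator that $w_b$ does not beat $v$ into the indicator that neither $z_b$ nor $z'_b$ beats $v$.

She chooses $o$ in $w$ exactly when no $w_b$ beats $o$. The first term of (1) is therefore $\mathbb 1(V(z)=V(z')=o)$.

If $z_a=\bot$, the term for $a$ is zero. Otherwise put $v=(a,y_a)$. The operator $U^a$ evaluates only at offers with price $y_a$. In a problem $w$ where $a$ has this price, the indicator that she chooses $a$ is
$$\mathbb 1(w_a\le\tau_a)\,\mathbb 1(v\succ o)\prod_{b\ne a}\mathbb 1(w_b\text{ does not beat }v).\tag{4}$$
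The offer $z'_a$ beats $v$ exactly when $\iota_a=1$ and $z'_a\le\tau_a$. Hence $U^a$ turns the first factor into the indicator that $z_a\le\tau_a$ and $z'_a$ does not beat $v$. The term for $a$ is thus $\mathbb 1(V(z)=v\succeq V(z'))$. Adding all terms gives $\mathbb 1(V(z)\succeq V(z'))$.

*(ii)* I first show that if (1) holds for the single type $(\succ,\Gamma)$ for all $\succ$, $z$, and $z'$, then $\Gamma$ is a threshold map. Fix $b$ and a preference that ranks all priced versions of $b$ above everything else.

Let $w$ be a problem that offers $b$. Let $z$ be $w$ with $b$ removed, and let $z'$ contain only the offer $w_b$. Then $T^c\varphi=\varphi(w_c)$ and $U^c\varphi=\varphi(z_c)$ for every $c$. The right side of (1) is $1-\mathbb 1(b\in\Gamma(w))$, and the left side is $1-\mathbb 1(b\in\Gamma(z'))$. So $\mathbb 1(b\in\Gamma(w))$ is a function $\alpha(w_b)$ of the offer of $b$ alone.

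Next let $z$ and $z'$ offer only $b$, with $y_b\le y'_b$. Equation (1) becomes
$$1-\alpha(z'_b)\big(1-\alpha(z_b)\big)=1-\alpha(z'_b)+\alpha(z_b\vee z'_b).$$
Thus $\alpha(z_b\vee z'_b)=\alpha(z_b)\alpha(z'_b)$, and by symmetry this holds for every pair of offers. The set of noticed offers is therefore closed downward and closed under $\vee$. It is either empty or of the form $\{w_b\le\tau_b\}$, as claimed.

Now let $\Gamma$ not be a threshold map, and choose $\succ,z,z'$ for which (1) fails. Let $\mu_0$ have full support on threshold types. Its frame polynomials are strictly positive, because every arc lies on a path. For small $\epsilon>0$, the mixture of $\mu_0$ with a share $\epsilon$ of the type $(\succ,\Gamma)$ also has positive frame polynomials. By Theorem 1, some threshold population generates the same $P$. That population satisfies (1) and the mixture does not, so their values of $G(z,z')$ differ. ∎

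### A.3. Proof of Corollary 1

Consider the network for the fixed menu $B$. Since $o$ is dominated, a path uses $(o,\mathbf 1)$ exactly when every item of $B$ has frame threshold $1$. It uses $(a,\mathbf 1)$ exactly when, in addition, $a$ is the worst item of $B$. By independence,
$$q^B_a(\mathbf 1)/q^B_o(\mathbf 1)=\pi\big(b\succ a\text{ for all }b\in B\setminus\{a\}\big).$$
Inclusion–exclusion over the events $b\succ a$, for $b\in A\setminus\{a\}$, gives the formula. ∎

### A.4. Proof of Theorem 3

Keep the nodes and the arcs labeled $o$ from A.1. With one price, the coordinates of a node are integers. Change the tail of each arc $(a,s)$ to $s-e_a$, where $e_a$ is the unit vector of item $a$. The function of this arc is now
$$\chi_{(a,s)}(z)=\mathbb 1(x_a=s_a)\prod_{b\ne a}h_{s_b}(z_b).$$

Lists correspond one to one with paths from $0$ to $*$: the entry $(a,x)$ raises coordinate $a$ to $x$. As in A.1, the function of an arc indicates that its entry is chosen, and the functions with a given label are linearly independent. Hence all persuadable populations that generate $P$ have the same arc probabilities $f$. Conversely, any distribution over paths with arc probabilities $f$ generates $P$.

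Applying the operators of Definition 2 to the expansion of $p(a,\cdot)$ gives
$$q_a(s)=f(a,s)-f(a,s+e_a),$$
where the last term is zero if $s_a=K_a$. So $q_a(s)$ can be negative only when $1\le s_a<K_a$. In that case $s$ is a node, and $q_a(s)$ is the flow into $s$ labeled $a$ minus the flow out of $s$ labeled $a$.

A reversal occurs exactly when a path leaves such a node by the arc labeled $a$ after entering by another label. This has probability at least $\max\{-q_a(s),0\}$. Summing gives the lower bound.

To attain it, note that inflow equals outflow at each node $s\ne0$ in $S$. Choose a nonnegative matrix at $s$ whose row sums are the incoming flows and whose column sums are the outgoing flows, as follows. First give each pair of arcs with the same label the smaller of their two flows. Then match the remainders arbitrarily.

Draw the first arc of a path according to $f$. After arc $e$, draw the next arc $e'$ with probability equal to the matrix entry of $(e,e')$ divided by $f(e)$. By induction along the network, every arc has probability $f$, and every consecutive pair of arcs has probability equal to its matrix entry. This population generates $P$ and meets each of the bounds with equality. ∎

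### A.5. Proof of Theorem 4(i)

*Step 1: the mean score.* Fix a type. By (3), the random offer of $b$ fails to beat $v$ with probability $1$, $t$, or $0$, according as neither, exactly one, or both of $z_b,z'_b$ beat $v$. Call this factor $e_b(v)$.

Let $R$ consist of $o$ and those $v=(a,y_a)$ for which $z_a\le\tau_a$, $v\succ o$, and $z'_a$ does not beat $v$. Averaging the score over $\ell_a$ applies $U^a$ to (4). So her mean score is
$$\sum_{v\in R}\ \prod_be_b(v),$$
where the product omits the item of $v$, if any.

At $t=0$, this polynomial equals the right side of (1). The $i$th best element of $R$ is beaten by the offers in $z$ of at least $i-1$ other items. Its term therefore has modulus at most $|t|^{i-1}$ for complex $t$ with $|t|<1$. Averaging over types, the mean score is a real polynomial $\Phi$ with
$$\Phi(0)=1-G(z,z'),\qquad|\Phi(t)|\le\frac1{1-|t|}\quad(|t|<1).\tag{5}$$

*Step 2: the estimator.* Fix a small $\delta>0$. Constants below depend only on $\delta$. It suffices to treat large $N$, since a constant estimator covers the rest.

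Let $I=[\frac12+\delta,1-\delta]$ and $M=\lceil(\log N)^2\rceil$. At each of the $M$ Chebyshev points of $I$, run the design on $\lfloor N/M\rfloor$ subjects. On $I$ we have $|Y|\le1/\delta$. So the largest error $\xi$ among the $M$ sample means satisfies $\mathbb E\xi^2\le CM^2/N$.

Consider the holomorphic functions on the unit disk that have real coefficients and obey the bound in (5). This class is compact. Let $\hat\Phi$ be a member that minimizes the largest deviation from the sample means, and put $\hat G=1-\hat\Phi(0)$.

The difference $\Psi=\hat\Phi-\Phi$ has modulus at most $2\xi$ at the Chebyshev points, and at most $4/\delta$ within distance $\delta/2$ of $I$. Interpolation at $M$ Chebyshev points has operator norm $O(\log M)$. Its error is exponentially small in $M$ for functions that are holomorphic and bounded in a fixed neighborhood of the interval (Trefethen, 2013, Theorems 15.2 and 8.2). Hence
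$$\mathbb E\max_I|\Psi|\le CM^2/\sqrt N.\tag{6}$$

*Step 3: extrapolation.* The two-constants theorem (Ransford, 1995, Section 4.3) states the following. Suppose a function holomorphic on a bounded domain has modulus at most $B$, and at most $b\le B$ on a part of the boundary whose harmonic measure at a given point is $\lambda$. Then its modulus at that point is at most $b^\lambda B^{1-\lambda}$.

Apply this at $0$ in the disk $|t|<1-\delta$ slit along $I$, with $B=2/\delta$. To compute $\lambda$, put
$$\zeta=\frac{1-\delta-t}{1-\delta+t},\qquad d=\frac{1-4\delta}{3}.$$
The variable $\zeta$ ranges over the right half-plane slit along $(0,d]$. The further map $\zeta\mapsto\sqrt{\zeta^2-d^2}$ sends this domain onto the right half-plane. It sends the slit to $[-id,id]$ and the point $t=0$ to $\sqrt{1-d^2}$. Therefore $\lambda=\frac2\pi\arcsin d$.

By (6) and Jensen's inequality,
$$\mathbb E|\hat G-G|=\mathbb E|\Psi(0)|\le C\big(M^2/\sqrt N\big)^\lambda.$$
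Since $\lambda/2\to\kappa$ as $\delta\to0$, the claim follows. ∎

### A.6. Proof of Theorem 4(ii)

Assume that all items are removable, which can only help the experimenter. Fix a small $\delta>0$, and put $\rho=1-\delta$ and $c=(2-\rho)/(2+\rho)$. Constants depend only on $\delta$, and $N$ is large. Define $\eta$ and $\beta>0$ by
$$\eta=\frac1{4\sqrt N}=\frac1{\cosh(\beta\pi/2)}.$$
Thus $\beta$ is of order $\log N$.

*Step 1: an extremal function.* The cosine maps the strip $|\mathrm{Re}\,\theta|<\pi/2$ onto the right half-plane and identifies only $\theta$ with $-\theta$. Since $\cosh(\beta\theta)$ is even, the function
$$\gamma(t)=\eta\cosh\big(\beta\arccos v(t)\big),\qquad v(t)=c\,\frac{1+\rho t}{1-\rho t},$$
is holomorphic for $|t|<1/\rho$, with $|\gamma|\le1$ there. Its Taylor coefficients are real and satisfy $|\gamma_k|\le\rho^k$.

On $[0,\frac12]$ we have $c\le v\le1$, so $\gamma>0$. On $[\frac12,1]$ we have $v\ge1$, so $\arccos v$ is imaginary and $|\gamma|\le\eta$. Also, since $1/\eta\le e^{\beta\pi/2}\le8\sqrt N$,
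$$\gamma(0)\ge\tfrac12e^{-\beta\arcsin c}\ge\tfrac12(8\sqrt N)^{-2\arcsin(c)/\pi}.\tag{7}$$

The function $\arccos v(t)$ is Lipschitz near $0$. So there is a constant $C\ge1$ such that $|\gamma(t)|\le C\gamma(0)$ for $|t|\le1/\beta$, and $\gamma(t)\ge\gamma(0)/C$ on $[0,1/\beta]$. Cauchy's estimate and positivity give
$$|\gamma_k|\le C\gamma(0)\beta^k,\qquad\int_0^{1/2}\gamma\ge\frac{\gamma(0)}{C\beta}.$$

Choose $L=O(\log N)$ with $\rho^L/\delta\le\eta$, and put
$$g(t)=\int_t^1\sum_{k<L}\gamma_ku^k\,du=\sum_{k=0}^Lg_kt^k.$$
Truncation changes $\gamma$ by at most $\eta$ on $[0,1]$. Therefore
$$g(1)=0,\qquad\sum_k|g_k|\le\frac2\delta,\qquad|g'|\le2\eta\ \text{ and }\ |g|\le\eta\ \text{ on }[\tfrac12,1],\tag{8}$$
$$g(0)-g(\tfrac12)\ge\frac{\gamma(0)}{C\beta}-\frac\eta2,\qquad|g_k|\le C\gamma(0)\beta^{k-1}\quad(k\ge1).\tag{9}$$

*Step 2: a family of types.* Each item may carry the mark *visible* or the mark *valued*, but not both. Its threshold is $(2,2)$ if it is visible and $(1,2)$ otherwise. The preference ranks all cheap versions first, in a fixed order of the items. Next come the expensive versions of the valued items, in the same order, then $o$, and then the remaining expensive versions.

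Call an offer *live* if it beats $o$. Then:

- $(1,1)$ is always live;
- $(2,1)$ is live exactly when the item is visible;
- $(1,2)$ is live exactly when the item is valued;
- $(2,2)$ is never live.

In each problem the DM takes the first live offer, in an order that does not depend on her marks. She gains from $z'$ exactly when she has no visible mark but has some mark.

*Step 3: signed mixtures.* Draw $k\le L$ marks independently and uniformly from the $2n$ possible marks. Some items may receive both marks. Replace each such item by the signed combination
$$(\text{visible})+(\text{valued})-(\text{unmarked}),$$
expand the product over items, and average over the draws. This defines a signed measure $Q_k$ of total mass one on the types of Step 2. The measures $Q_0$ and $Q_1$ are probability distributions.

Each draw creates a new doubly marked item with conditional probability at most $L/(2n)$. Each such item multiplies the total variation norm by $3$. So for $n\ge2L^2$,
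$$\|Q_k\|\le(1+L/n)^L\le2.$$

Let $A$ be a set of marks with at most one mark per item. The replacement preserves the indicator that no mark of $A$ is present. Hence
$$Q_k(\text{no mark in }A)=\Big(1-\frac{|A|}{2n}\Big)^k,\qquad\text{where }1-\frac{|A|}{2n}\in[\tfrac12,1].\tag{10}$$

Next, $Q_0(\text{no mark})=1$ and $Q_1(\text{no mark})=0$. For $k\ge2$, a sequence of draws contributes to this event only if every item it hits is doubly marked, and it then contributes $\pm1$. Such a sequence hits at most $h=\lfloor k/2\rfloor$ items. Thus
$$|Q_k(\text{no mark})|\le\binom nh\Big(\frac hn\Big)^k\le r^k,\qquad r=\sqrt{eL/n}.\tag{11}$$

Let $\sigma=\sum_kg_kQ_k$. By (8), it has total mass zero, and its positive and negative parts $\sigma^\pm$ have a common mass $m\le2/\delta$. Put $\mu_0=(Q_0+Q_1)/2$ and
$$\mu^\pm=\frac\delta4\sigma^\pm+\Big(1-\frac{\delta m}4\Big)\mu_0.$$
These are threshold populations. They satisfy $\mu^\pm\ge\mu_0/2$ and $\mu^+-\mu^-=\delta\sigma/4$.

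*Step 4: the populations differ in welfare.* By (10), $\sigma(\text{no visible mark})=g(\frac12)$. Using (9) and (11), and assuming $\beta r\le\frac12$,
$$|\sigma(\text{gain})|\ge g(0)-g(\tfrac12)-\sum_{k\ge2}|g_k|r^k\ge\frac{\gamma(0)}{C\beta}-\frac\eta2-2C\gamma(0)\beta r^2.$$
Take $n\ge8eC^2\beta^2L$, a bound of order $(\log N)^3$. Then $\beta r\le\frac12$, and the last term is at most $\gamma(0)/(4C\beta)$. The same bound holds for $\eta/2$ when $N$ is large, because $\gamma(0)/\eta$ grows exponentially in $\beta$. The values $G^\pm$ of $G(z,z')$ in the two populations therefore satisfy
$$|G^+-G^-|\ge\frac{\delta\gamma(0)}{8C\beta}.\tag{12}$$

*Step 5: no experiment separates them.* Fix a problem and discard its offers $(2,2)$. Read the rest in the fixed order, stopping at the first offer $(1,1)$, or at $o$ if there is none. Each earlier offer is live exactly when one particular mark is present, and these marks belong to distinct items.

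By (10), each possible choice has $\sigma$-measure either $g(t)-g(t')$ with $\frac12\le t'<t\le1$, or $g(t)$ with $\frac12\le t\le1$. Its $\mu_0$-probability is $(t-t')/2$ or $(1+t)/2$, respectively. By (8), the modulus of the former is at most $4\eta$ times the latter. Hence the choice probabilities of $\mu^\pm$ satisfy
$$|p^+-p^-|\le2\eta\,p^-$$
for every choice in every problem.

The Kullback–Leibler divergence of one observation is at most its chi-squared divergence, and so at most $4\eta^2$. By the chain rule, the divergence of any adaptive experiment is at most $4N\eta^2=1/4$. By Pinsker's inequality, the two distributions of the data are within total variation distance $1/2$. Le Cam's two-point argument then gives
$$\mathbb E^+|\hat G-G^+|+\mathbb E^-|\hat G-G^-|\ge\tfrac12|G^+-G^-|.$$

By (7) and (12), one of the two errors is at least a constant times $N^{-\arcsin(c)/\pi}/\log N$. Since $c\to1/3$ as $\delta\to0$, this exceeds $N^{-\kappa-\varepsilon}$ for small $\delta$ and large $N$. ∎
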